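# Digit-Compatible Lattice Chains and the Price of Exact Digits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive-resolution secure aggregation splits a quantized update into digits along a lattice chain $\Lambda\supset\rho\Lambda\supset\cdots\supset\rho^L\Lambda$. It assumes that differences of consecutive nearest-point quantizers are Voronoi coset representatives. We ask how much of the $1.53$ dB space-filling gain of lattices survives the requirement of having digits. Under that assumption, no digit gains anything. For $\rho\ge3$, $L\ge2$ and every dimension, the assumption can be met exactly when $\rho$ is odd and $\Lambda$ has a basis with $(\rho^L-1)\sum_{j\ne i}|\langle b_i,b_j\rangle|\le\|b_i\|^2$, and the digits are then ordinary coordinatewise digits. For arbitrary lattices and coset representatives, the supremum of the gain is exactly $\frac{\pi e}{6}(1-\rho^{-2})$, which is $1.02$ dB in radix three and $0.28$ dB in radix two. We also determine the full high-dimensional trade-off between truncation error and layer energy for lattice quantizers with arbitrary cells. The last two results rest on an entropy inequality: a random lattice point that is uniform modulo $\rho\Lambda$ obeys the continuous Gaussian maximum-entropy bound with no discretization term.

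## I. Introduction

Lattice quantizers suit federated learning because quantized updates can be added under secure aggregation without leaving the lattice. They also reduce distortion. At equal point density, a good high-dimensional lattice improves on scalar rounding by a factor approaching $\pi e/6$, or $1.53$ dB [2], [3].

Progressive-resolution secure aggregation (PSA), introduced by Azimi-Abarghouyi [1], places a further demand on the lattice. A client expands its update into layers, and the layer sums are released from coarse to fine. The construction requires two properties together. Every truncated expansion must be the nearest point of the corresponding coarse lattice, and every layer must lie in the Voronoi alphabet, which has one point per coset. This conjunction is called *digit compatibility*.

In [1], compatibility is proved for the odd-radix integer chain and observed to fail for the hexagonal chain. The carry analysis is stated for every compatible chain, and privacy accounting for $A_2$, $D_4$ and $E_8$ is left open. This raises a prior question: which lattices have digits, and how much better than decimal-style digits can lattice digits be?

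Two quantities measure the answer. The truncation error determines the accuracy of a coarse release. The layer energy is the second moment that enters the overflow margin of [1, Theorem 1(b)]. Since Gaussian sources are successively refinable [4], one might expect good lattices to gain $1.53$ dB in both. We show that this is impossible at any fixed radix, and we compute the shortfall.

### A. Contributions

1. We classify the digit-compatible chains for all dimensions, radices $\rho\ge3$ and depths $L\ge2$ (Theorem 1). None improves on the integer chain in layer energy or withheld energy.
2. We prove a maximum-entropy inequality for random lattice points that are uniform modulo $\rho\Lambda$ (Theorem 2). It identifies $\frac{\pi e}{6}(1-\rho^{-2})$ as the supremum of the gain over all digit alphabets.
3. We characterize the truncation errors and layer energies that are jointly attainable in high dimension (Theorem 3). A construction with one parameter per layer meets the converse.

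## II. Related Work

*Hierarchical lattice quantization.* Mukherjee and Mitra [5] built successively refinable quantizers from Voronoi codebooks. The work closest to ours is that of Kaplan and Ordentlich [6], who obtain digits on any lattice by rounding repeatedly from fine to coarse. They bound the resulting loss from above by enclosing the codebook between two Voronoi codes. Their rule is one endpoint of our construction, and the direct rounding of [1] is the other. We supply a matching converse that holds for all lattices.

*Tilings by convex sets.* It is noted in [6] that repeated and direct rounding agree when the coarse Voronoi cell is a union of fine cells, and that this is rare. Groemer's theorem [7], that a convex body tiled by finitely many smaller homothets of itself is a parallelepiped, settles that limiting case. Compatibility at finite depth constrains only finitely many points and permits cells that are not parallelepipeds, so it needs a different argument. Our induction splits off one segment at a time, in the spirit of the proof of the equality case of Minkowski's $3^d$ theorem in [8].

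*Voronoi constellations.* The alphabets studied here are those of Conway and Sloane [9] and Forney [10]. The factor $1-\rho^{-2}$ is familiar from the continuous approximation to constellation energy [11]. That approximation is not a bound for a given lattice, since the cubic alphabet has less energy than it predicts. We prove that its ideal Gaussian value is a bound for every lattice.

*Discrete entropy.* The classical maximum-entropy bound on a lattice adds the second moment of a cell to the variance [12]. That term is large enough to hide the loss we seek. We remove it by rotating independent copies, a device used to prove Gaussian optimality in [13]. Regev and Stephens-Davidowitz [14] exploit the related congruence $x+y\equiv x-y \pmod{2\Lambda}$, and Tao [15] studies entropy growth of discrete sums. To our knowledge, Theorem 2 is new.

## III. Preliminaries

Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice of covolume $h^n$. Its closed Voronoi cell is
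$$\overline V=\{x:\ 2\langle x,v\rangle\le\|v\|^2\ \text{ for all } v\in\Lambda\}.$$
For $U$ uniform on $\overline V$, put $\sigma^2(\Lambda)=\mathbb E\|U\|^2/n$ and $G(\Lambda)=\sigma^2(\Lambda)/h^2$. We write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Logarithms are natural.

Fix an integer $\rho\ge2$ and let $\Lambda_\ell=\rho^{\ell-1}\Lambda$. A *tie rule* at level $\ell$ is a measurable set $\mathcal V_\ell\subset\rho^{\ell-1}\overline V$ containing exactly one point of each coset of $\Lambda_\ell$. It defines the nearest-point quantizer $Q_\ell$ through $x-Q_\ell(x)\in\mathcal V_\ell$. Different levels may use different rules. The Voronoi alphabet $\mathcal C_\ell=\Lambda_\ell\cap\mathcal V_{\ell+1}$ is a complete residue system for $\Lambda_\ell/\Lambda_{\ell+1}$.

**Definition 1** (Digit compatibility [1, Assumption 1]). The chain is digit-compatible at depth $L$ if
$$Q_\ell(x)-Q_{\ell+1}(x)\in\mathcal C_\ell \tag{1}$$
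for all $x\in\Lambda\cap\mathcal V_{L+1}$ and $1\le\ell\le L$.

At depth one the condition always holds. Given a basis $b_1,\dots,b_n$ and an odd integer $M$, define the box
$$B_M=\Big\{\sum_i y_ib_i:\ y_i\in\mathbb Z,\ |y_i|\le\tfrac{M-1}2\Big\}.$$

We use two standard facts. First, if $d$ is uniform on $\mathcal V_\ell$, then $y+d-Q_\ell(y+d)$ is uniform on $\mathcal V_\ell$ for every fixed $y$ [2]. Second, the infimum of $G(\Lambda)$ over $n$-dimensional lattices tends to $1/(2\pi e)$ as $n\to\infty$ [3].

## IV. Classification of Compatible Chains

**Theorem 1** (Rigidity). *Let $\rho\ge3$ and $L\ge2$.*

*(a) Suppose the chain is digit-compatible at depth $L$ for some tie rules. Then $\rho$ is odd, and $\Lambda$ has a basis such that $\mathcal C_\ell=\rho^{\ell-1}B_\rho$ for every $\ell$ and*
$$(\rho^L-1)\sum_{j\ne i}|\langle b_i,b_j\rangle|\le\|b_i\|^2,\qquad 1\le i\le n. \tag{2}$$

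*(b) Suppose $\rho$ is odd and some basis satisfies (2). Then the chain is digit-compatible at depth $L$ for suitable tie rules. If the inequalities are strict, it is compatible for all tie rules.*

*Proof.* Appendix A. ∎

The proof first shows that two compatible layers keep every digit a definite distance from the boundary of the coarse cell. A step along a shortest lattice vector can then produce a carry only in its own direction. The digits transverse to that vector turn out to form a number system of their own, and induction applies.

In particular, for odd $\rho$ a chain is compatible at every depth if and only if $\Lambda$ has an orthogonal basis. At finite depth some skew is allowed, but it does not improve the digits.

**Corollary 1** (No gain under compatibility). *Assume the hypothesis of Theorem 1(a), and let $\delta=1/(\rho^L-1)$.*

*(a) For independent uniform digits $c_\ell\in\mathcal C_\ell$, the layer energy $\mathbb E\|c_\ell\|^2$ and the withheld energy $\mathbb E\|c_1+\dots+c_\ell\|^2$ are at least their values for $h\mathbb Z^n$. Equality holds only for rotations of $h\mathbb Z^n$.*

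*(b) $G(\Lambda)\ge(1-\delta)/12$.*

*(c) $\Lambda$ has at most $2n$ shortest nonzero vectors.*

*Proof.* A uniform point of $B_M$ has energy $\frac{M^2-1}{12}\sum_i\|b_i\|^2$. The Hadamard and arithmetic–geometric mean inequalities give $\sum_i\|b_i\|^2\ge nh^2$, with equality only for an orthogonal basis of equal lengths. This proves (a).

From (2) and $2|y_iy_j|\le y_i^2+y_j^2$ we obtain, for all real $y_i$,
$$\Big\|\sum_iy_ib_i\Big\|^2\ge(1-\delta)\sum_i y_i^2\|b_i\|^2. \tag{3}$$
Each coordinate of a uniform point of $\overline V$ is uniform modulo one, so $\mathbb Ey_i^2\ge1/12$, and (b) follows. Since $\delta\le1/8$, (3) also shows that every nonzero lattice vector other than the $\pm b_i$ is longer than the shortest basis vector. This proves (c). ∎

Part (c) excludes $A_2$, $D_4$, $E_8$ and the Leech lattice at every radix $\rho\ge3$. For the parameters $\rho=3$ and $L=4$ used in [1], part (b) limits even the full-resolution gain to $0.055$ dB, in every dimension.

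## V. The Least Energy of a Digit

Compatibility can be avoided by giving up nearest-point truncations, because repeated rounding produces digits on any lattice [6]. We now bound what any lattice and any alphabet can gain.

Let $X$ be a random point of $\Lambda$ and let $U$ be independent and uniform on $\overline V$. The differential entropy of $X+U$ is $H(X)+n\log h$. Comparison with a Gaussian gives the classical bound
$$H(X)+n\log h\le\frac n2\log\Big[2\pi e\Big(\frac{\operatorname{Var}X}{n}+\sigma^2(\Lambda)\Big)\Big]. \tag{4}$$
In general the term $\sigma^2(\Lambda)$ cannot be dropped, as a constant $X$ shows. Equidistribution removes it.

**Theorem 2** (Maximum entropy under equidistribution). *Let $X\in\Lambda$ have finite variance and be uniform modulo $\rho\Lambda$ for some integer $\rho\ge2$. Then*
$$H(X)+n\log h\le\frac n2\log\Big(2\pi e\,\frac{\operatorname{Var}X}{n}\Big). \tag{5}$$

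*Proof.* Let $p$ be a prime divisor of $\rho$, so that $X$ is uniform modulo $p\Lambda$. By Lagrange's theorem, $p=a^2+b^2+c^2+d^2$ for some integers $a,b,c,d$. The quaternion matrix
$$A=\begin{pmatrix}a&b&c&d\\-b&a&-d&c\\-c&d&a&-b\\-d&-c&b&a\end{pmatrix}$$
satisfies $AA^{\mathsf T}=pI$. It is therefore invertible over $\mathbb R$. Over $\mathbb F_p$ its row space is self-orthogonal, so its rank is at most two. Every row has a nonzero entry of absolute value at most $\sqrt p$, and this entry is invertible modulo $p$.

Take independent copies $X_1,\dots,X_4$ of $X$ and put $Y_i=\sum_jA_{ij}X_j$. Each $Y_i$ lies in $\Lambda$ and has variance $p\operatorname{Var}X$. Its residue $\overline Y_i$ modulo $p\Lambda$ is uniform, so $H(\overline Y_i)=n\log p$. By the rank bound, the tuple $\overline Y$ of all four residues takes at most $p^{2n}$ values. All entropies are finite by (4), and
$$\begin{aligned}
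4H(X)&=H(\overline Y)+H(Y_1,\dots,Y_4\mid\overline Y)\\
&\le2n\log p+\sum_{i=1}^4H(Y_i\mid\overline Y_i)
=\sum_{i=1}^4H(Y_i)-2n\log p .
\end{aligned}$$
Hence some $Y_i$ has entropy at least $H(X)+\frac n2\log p$.

This $Y_i$ is again uniform modulo $p\Lambda$, so the step can be repeated. After $k$ steps we have a random point of $\Lambda$ with variance $p^k\operatorname{Var}X$ and entropy at least $H(X)+\frac{kn}2\log p$. Applying (4) to it gives
$$H(X)+n\log h\le\frac n2\log\Big[2\pi e\Big(\frac{\operatorname{Var}X}n+p^{-k}\sigma^2(\Lambda)\Big)\Big].$$
Let $k\to\infty$. ∎

**Corollary 2** (Optimal digit gain). *If $c$ is uniform on any complete residue system for $\Lambda/\rho\Lambda$, then*
$$\frac{\mathbb E\|c\|^2}{nh^2}\ge\frac{\operatorname{Var}c}{nh^2}\ge\frac{\rho^2}{2\pi e}. \tag{6}$$
*For each $\rho\ge2$, there is a sequence of lattices whose Voronoi alphabets make both ratios tend to $\rho^2/(2\pi e)$.*

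*Proof.* Substitute $H(c)=n\log\rho$ in (5). The sequence is constructed in Appendix B. ∎

The cubic digit has normalized variance $(\rho^2-1)/12$. The supremum of the gain over it is therefore
$$\frac{\pi e}{6}\big(1-\rho^{-2}\big).$$
Variances of independent digits add, so the same factor governs the withheld energy at every resolution.

## VI. Truncation Error Versus Layer Energy

A designer may instead keep nearest-point truncations and let the layers leave their alphabets, or compromise between the two properties. The following class includes all of these choices.

**Definition 2** (Layered lattice quantizer). A layered lattice quantizer is a family of measurable maps $q_1,\dots,q_{L+1}$ on $\mathbb R^n$, possibly depending on public randomness $\Omega$. For each value of $\Omega$, the map $q_\ell$ takes values in one coset of $\Lambda_\ell$ and satisfies
$$q_\ell(x+\lambda)=q_\ell(x)+\lambda,\qquad\lambda\in\Lambda_\ell. \tag{7}$$
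Its layers are $x^\ell=q_\ell(x)-q_{\ell+1}(x)$ for $1\le\ell\le L$. It has *exact digits* if, given $\Omega$, each layer takes at most $\rho^n$ values.

The cells may have any shape and need not be nested. Let the input $X$ be uniform on $\mathcal V_{L+1}$ and independent of $\Omega$. This is the continuous form of the uniform-digit prior in [1]. Assume finite second moments, put $N_\ell=\rho^{2(\ell-1)}h^2/(2\pi e)$, and define the normalized truncation error and layer energy
$$\gamma_\ell=\frac{\mathbb E\|X-q_\ell(X)\|^2}{nN_\ell},\qquad
\eta_\ell=\frac{\mathbb E\|X^\ell\|^2}{nN_{\ell+1}}.$$
The odd-radix integer chain has $\gamma_\ell=\pi e/6$ and $\eta_\ell=\frac{\pi e}6(1-\rho^{-2})$.

For the construction, draw independent dithers $d_\ell$ uniform on $\mathcal V_\ell$, and let $\widetilde Q_\ell(y)=Q_\ell(y+d_\ell)-d_\ell$. Given $\alpha_\ell\in[0,1]$, set
$$q_1=\widetilde Q_1,\qquad
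q_{\ell+1}(x)=\widetilde Q_{\ell+1}\big((1-\alpha_\ell)\,x+\alpha_\ell\,q_\ell(x)\big). \tag{8}$$
Apart from the dithers, $\alpha_\ell=0$ is the direct rounding of [1], and $\alpha_\ell=1$ is the repeated rounding of [6].

**Theorem 3** (Exact trade-off). *Let $\rho\ge2$, $L\ge1$ and $\kappa=2\pi e\,G(\Lambda)$.*

*(a) Converse. Every layered lattice quantizer, in every dimension, has all $\gamma_\ell\ge1$, all $\eta_\ell\ge1$, and*
$$\sqrt{\gamma_{\ell+1}-1}+\sqrt{\eta_\ell-1}\ \ge\ \frac{\sqrt{\gamma_\ell}}{\rho},\qquad1\le\ell\le L. \tag{9}$$

*(b) Achievability. Let the numbers $\gamma_\ell^*,\eta_\ell^*\ge1$ satisfy (9). For suitable $\alpha_\ell$, the quantizer (8) has $\gamma_\ell\le\kappa\gamma_\ell^*$ and $\eta_\ell\le\kappa\eta_\ell^*$ for all $\ell$. The same bounds hold for every fixed input.*

*(c) Exact digits. Every quantizer with exact digits satisfies*
$$\gamma_\ell\ge1+\rho^{-2}+\dots+\rho^{-2(\ell-1)}. \tag{10}$$
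*With all $\alpha_\ell=1$, the quantizer (8) has exact digits, its $\gamma_\ell$ equals $\kappa$ times this bound, and $\eta_\ell=\kappa$.*

*Proof.* Appendix C. ∎

Since $\kappa$ can be made arbitrarily close to one, the inequalities in (a) describe the high-dimensional limit completely. At one endpoint, ideal truncations $\gamma_\ell=1$ force $\eta_\ell\ge1+\rho^{-2}$. At the other, layers of least energy force a truncation loss that approaches $\rho^2/(\rho^2-1)$ with depth. This loss is $1.25$ dB in radix two and $0.51$ dB in radix three.

**Remark 1** (Use in secure aggregation). Each layer of (8) lies in a public coset of $\Lambda_\ell$. Clients can subtract the offsets before modular summation, and the server can restore their sum before unwrapping. The value $q_{L+1}(x)$ is sent as a base layer. Appendix C shows that $x^1,\dots,x^L$ have zero mean for every input. With independent client dithers, these layers therefore satisfy the zero-mean and independence hypothesis [1, Assumption 2] for arbitrary fixed updates.

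## VII. Numerical Illustration

Table I evaluates the exact formulas (15) of Appendix C for $\rho=3$ and large $\ell$, using the values of $G(\Lambda)$ in [16]. The finite-dimensional rows describe the construction (8) and are not claimed to be optimal for those lattices.

**Table I.** Gain over the integer chain in dB.

| Lattice | $\alpha=0$: truncation | $\alpha=0$: layer energy | $\alpha=1$: both |
|---|---|---|---|
| $A_2$ | 0.17 | −0.80 | −0.34 |
| $D_4$ | 0.37 | −0.60 | −0.15 |
| $E_8$ | 0.65 | −0.32 | 0.14 |
| Leech | 1.03 | 0.06 | 0.52 |
| Optimal limit | 1.53 | 0.56 | 1.02 |

With dithered exact digits, $A_2$ and $D_4$ lose more through layering than they gain through their cells.

## VIII. Discussion and Limitations

Theorem 1 concerns compatibility at every representable point, as assumed in [1]. It does not classify chains for which (1) holds only with high probability.

Theorem 3 uses the periodicity (7). It does not cover encoders whose fine cells change shape according to their position in the coarse cell. Corollary 2 is a statement about alphabets and needs no assumption on the encoder.

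Nesting by an integer scalar also matters. Rectangles with sides $1$ and $\sqrt2$ form a nested sequence of similar cells with ratio $\sqrt2$. Their normalized second moment is $0.088$, below the value $0.117$ obtained by formally setting $\rho=\sqrt2$ in the limit of (10).

Finally, our measures are second moments. Privacy accounting for (8) on a nonproduct lattice would still require the analysis left open in [1].

## IX. Conclusion

Two compatible layers force a lattice to carry coordinatewise digits in a nearly orthogonal basis. The integer chain of PSA is therefore optimal among compatible chains in both layer energy and withheld energy. Other lattices can help once compatibility is relaxed, but exact digits recover only the factor $\frac{\pi e}6(1-\rho^{-2})$. Inequality (9) gives the exact high-dimensional cost of every intermediate layered lattice quantizer.

## Appendix A: Proof of Theorem 1

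Put $s=\rho^2/(\rho+1)$.

**Lemma 1.** *Let $\rho\ge3$ be odd, let $\Gamma$ be a Euclidean lattice of any rank, and let $C$ be a complete residue system for $\Gamma/\rho\Gamma$. Suppose that*
$$2\langle c,v\rangle\le s\|v\|^2\qquad\text{for all }c\in C,\ v\in\Gamma. \tag{11}$$
*Then $C=B_\rho$ for some basis of $\Gamma$.*

*Proof.* We use induction on the rank, the case of rank zero being trivial. On the span of $\Gamma$ define the norm
$$|x|_V=\sup_{v\in\Gamma\setminus\{0\}}\frac{2\langle x,v\rangle}{\|v\|^2}.$$
Nonzero lattice vectors have $|v|_V\ge2$. By the triangle inequality,
$$x\equiv y \pmod{m\Gamma}\ \text{ and }\ |x|_V+|y|_V<2m\quad\Longrightarrow\quad x=y. \tag{12}$$
Hypothesis (11) says that $|c|_V\le s<\rho$ on $C$. Hence (12) gives $C=\{x\in\Gamma:|x|_V\le\rho\}$. In particular, $0\in C=-C$.

*Expansions.* Write $x\in\Gamma$ as $c+\rho x'$ with $c\in C$ and $x'\in\Gamma$. Then $|x'|_V\le(|x|_V+s)/\rho$. Since $s/(\rho-1)<2$, iteration reaches a lattice vector of norm below two, which must be zero. Thus every $x\in\Gamma$ has a finite expansion $\sum_j\rho^jc_j$ with $c_j\in C$. The expansion is unique because $C$ is a residue system.

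*Segments.* Let $b$ be a shortest nonzero vector of $\Gamma$, and rescale so that $\|b\|=1$. For $c\in C$, write $c+b=c'+\rho v$ with $c'\in C$ and $v\in\Gamma$. By (11),
$$\langle b,v\rangle=\rho\|v\|^2+\langle c'-c,v\rangle\ge(\rho-s)\|v\|^2=\frac{\rho}{\rho+1}\|v\|^2 .$$
If $v\ne0$, this gives $\|b-v\|<\|b\|$, so $v=b$. Therefore either $c+b\in C$ or $c-(\rho-1)b\in C$.

The points of $C$ on a line $c+\mathbb Zb$ are consecutive, by convexity of the norm ball. There are at most $\rho$ of them, since they are incongruent. Applying the preceding alternative to the last one shows that there are exactly $\rho$. Let $C_0$ be the set of midpoints of these segments. Then $0\in C_0=-C_0$ and
$$C=C_0+\big\{jb:\ j\in\mathbb Z,\ |j|\le\tfrac{\rho-1}2\big\},$$
with unique representation. Applying (11) to the two endpoints of a segment, with $v=\pm b$, gives
$$|\langle z,b\rangle|\le\frac{s-(\rho-1)}2=\frac1{2(\rho+1)},\qquad z\in C_0. \tag{13}$$

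*Carries.* Let $x=z_1+z_2+z_3$ with $z_i\in C_0$. Then $|x|_V\le3s<\rho^2$. The set $C+\rho C$ is a complete residue system modulo $\rho^2\Gamma$, and its points have norm at most $(1+\rho)s=\rho^2$. By (12), $x\in C+\rho C$. Thus $x=z+\rho w+jb$ for some $z,w\in C_0$ and $j\in\mathbb Z$. Taking inner products with $b$ and using (13),
$$|j|\le\frac{3+1+\rho}{2(\rho+1)}<1.$$
Hence $j=0$, and $C_0+C_0+C_0\subset C_0+\rho C_0$.

*Splitting.* Let $\Gamma_0$ be the set of finite expansions with all digits in $C_0$. By the last inclusion, two digits and a carry from $C_0$ add up to a digit and a carry from $C_0$. So $\Gamma_0$ is closed under addition. It is also symmetric, and hence a sublattice.

Existence of expansions gives $\Gamma=\Gamma_0+\mathbb Zb$. Every integer multiple of $b$ has an expansion with digits on the segment through $0$, and this segment meets $C_0$ only at $0$. Uniqueness of expansions therefore gives $\Gamma_0\cap\mathbb Zb=\{0\}$.

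The set $C_0$ represents every class of $\Gamma_0/\rho\Gamma_0$, its points are incongruent, and it inherits (11). By induction it is a box in some basis of $\Gamma_0$. Appending $b$ to that basis proves the lemma. ∎

**Proof of part (a).** The left side of (1) is $\Lambda_{L+1}$-periodic in $x$, so (1) holds on all of $\Lambda$. For $1\le m\le L$, telescoping shows that $\Lambda\cap\mathcal V_{m+1}\subset\mathcal C_1+\dots+\mathcal C_m$. The first set has $\rho^{nm}$ points and the second has at most that many. Hence
$$\mathcal C_1+\dots+\mathcal C_m=\Lambda\cap\mathcal V_{m+1}\subset\rho^m\overline V. \tag{14}$$

We claim that no point of $\Lambda$ lies on the boundary of $\rho\overline V$. Otherwise some class modulo $\rho\Lambda$ has at least two shortest vectors. One is its representative $c'\in\rho^{-1}\mathcal C_2$. Write another as $c'-\rho v$ with $v\ne0$, so that $2\langle c',v\rangle=\rho\|v\|^2$. Both $c'$ and $\rho v-c'$ lie in $\rho\overline V$, and hence $v\in2\overline V$. Since $\rho\ge3$, the vector $v$ is interior to $\rho\overline V$, so $v\in\mathcal C_1$. But
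$$2\langle v+\rho c',v\rangle=(2+\rho^2)\|v\|^2,$$
which contradicts (14) for $m=2$. This proves the claim.

If $\rho$ were even and $b$ a shortest vector, then $\rho b/2$ would be such a boundary point. So $\rho$ is odd. The claim also gives $\mathcal C_\ell=\rho^{\ell-1}C$ for all $\ell$, where $C=\Lambda\cap\rho\overline V$.

By (14), $(1+\rho)c\in\rho^2\overline V$ for every $c\in C$. This is (11), so Lemma 1 yields $C=B_\rho$. Now (14) with $m=L$ reads $B_{\rho^L}\subset\rho^L\overline V$. Maximizing $2\langle x,b_i\rangle$ over this box gives
$$(\rho^L-1)\sum_{j=1}^n|\langle b_i,b_j\rangle|\le\rho^L\|b_i\|^2,$$
which is (2). ∎

**Proof of part (b).** Let $g_{ij}=\langle b_i,b_j\rangle$ and $M=\rho^m$ with $1\le m\le L$. Then
$$\Big\|\sum_iy_ib_i\Big\|^2=\sum_it_iy_i^2+\sum_{i<j}|g_{ij}|\,\varphi_\pm(y_i,y_j),$$
where the sign is that of $g_{ij}$ and
$$t_i=g_{ii}-(M-1)\sum_{j\ne i}|g_{ij}|\ge0,\qquad
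\varphi_\pm(u,w)=(M-1)(u^2+w^2)\pm2uw .$$

We show that on each class of $\mathbb Z^2$ modulo $M$, the positive form $\varphi_\pm$ is minimized by the balanced representative, whose entries have absolute value at most $(M-1)/2$. Suppose $(u,w)$ is not balanced. By symmetry we may assume $u\ge|w|$, so that $k=2u-M$ is a positive odd integer. We have
$$\varphi_\pm(u,w)-\varphi_\pm(u-M,w)=M\big[(M-1)k\pm2w\big].$$
There are three cases.

- If $k\ge3$, then $2|w|\le M+k\le(M-1)k$, so the difference is nonnegative.
- If $k=1$ and $|w|<u$, then $2|w|\le M-1$, and the difference is again nonnegative.
- If $k=1$ and $|w|=u$, the balanced representative is $-\frac{M-1}{M+1}(u,w)$, which has a smaller value.

In each case we can decrease $|u|+|w|$ within the class without increasing $\varphi_\pm$. The process ends at the balanced representative.

Consequently every point of $B_M$ is a shortest vector of its class modulo $M\Lambda$, and it is the only one when all $t_i>0$. This positivity holds for $m<L$, and it holds for $m=L$ when (2) is strict. In the remaining case, choose $\mathcal V_{L+1}$ to contain $B_{\rho^L}$.

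Thus $\Lambda\cap\mathcal V_{m+1}=B_{\rho^m}$ for all $m\le L$. On $\Lambda$, each $Q_\ell$ is then coordinatewise balanced rounding, so $Q_\ell(x)-Q_{\ell+1}(x)\in\rho^{\ell-1}B_\rho$. The case $m=1<L$ has no ties, so this set equals $\mathcal C_\ell$. ∎

## Appendix B: Tightness in Corollary 2

The idea is to build a dither into the lattice. Let $\Lambda\subset\mathbb R^n$ have covolume one, and let $k=\lceil\sqrt n\rceil$. Draw $a_1,\dots,a_k$ independently and uniformly from $\rho\overline V$, and form
$$\Lambda'=\Big\{\Big(\lambda+\sum_iz_ia_i,\ z\Big):\ \lambda\in\Lambda,\ z\in\mathbb Z^k\Big\}\subset\mathbb R^{n+k}.$$
This lattice has covolume one. Its classes modulo $\rho\Lambda'$ are indexed by $\lambda\in\Lambda/\rho\Lambda$ and $z\in\{0,\dots,\rho-1\}^k$. With $f(y)=\operatorname{dist}(y,\rho\Lambda)$, the shortest vector of such a class has squared length at most
$$f\Big(\lambda+\sum_iz_ia_i\Big)^2+k\rho^2 .$$

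If $z\ne0$, the argument of $f$ is uniform modulo $\rho\Lambda$, so the first term has mean $\rho^2nG(\Lambda)$. If $z=0$, that term is at most $4\rho^2nG(\Lambda)$. To see this, take $L^2$ norms in $f(y)\le f(U)+f(y-U)$ with $U$ uniform modulo $\rho\Lambda$.

For some choice of the $a_i$, a uniform point $c$ of the Voronoi alphabet of $\Lambda'$ therefore satisfies
$$\mathbb E\|c\|^2\le\rho^2\big[nG(\Lambda)(1+3\rho^{-k})+k\big].$$
Divide by $n+k$ and choose lattices with $G(\Lambda)\to1/(2\pi e)$. Together with (6), this gives both limits. ∎

## Appendix C: Proof of Theorem 3

Write $r_\ell=X-q_\ell(X)$, so that $X^\ell=r_{\ell+1}-r_\ell$.

**Part (a).** Given $\Omega$, the error $r_1$ is uniform on a fundamental cell of $\Lambda$ and has differential entropy $n\log h$. The Gaussian maximum-entropy bound gives $\operatorname{Var}(r_1\mid\Omega)\ge nN_1$, so $\gamma_1\ge1$.

Fix $\ell\le L$, and let $W$ be the class of $X$ modulo $\Lambda_\ell$. By (7), $r_\ell$ is a function of $(W,\Omega)$. Given $(W,\Omega)$, the class of $X$ modulo $\Lambda_{\ell+1}$ is uniform over the $\rho^n$ classes lying above $W$. Given $\Omega$, the error $r_{\ell+1}$ is a function of that class, and is congruent to $X$ modulo $\Lambda_{\ell+1}$ up to a fixed offset.

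Conditionally on $(W,\Omega)$, the vector $r_{\ell+1}$ is therefore uniform on a translate of a complete residue system for $\Lambda_\ell/\rho\Lambda_\ell$. By (6),
$$\operatorname{Var}(X^\ell\mid W,\Omega)=\operatorname{Var}(r_{\ell+1}\mid W,\Omega)\ge nN_{\ell+1}.$$
Let $\mu=\mathbb E[r_{\ell+1}\mid W,\Omega]$. Separating conditional mean and variance gives
$$\mathbb E\|\mu\|^2\le nN_{\ell+1}(\gamma_{\ell+1}-1),\qquad
\mathbb E\|\mu-r_\ell\|^2\le nN_{\ell+1}(\eta_\ell-1).$$
In particular, $\gamma_{\ell+1}\ge1$ and $\eta_\ell\ge1$. Since $\mathbb E\|r_\ell\|^2=nN_{\ell+1}\gamma_\ell/\rho^2$, the triangle inequality in $L^2$ yields (9).

**Part (b).** The maps (8) satisfy (7) by induction. Fix any input $x$, and let $u_\ell$ be the argument of $\widetilde Q_\ell$ minus its output. Conditionally on the earlier dithers, $u_\ell$ is uniform on $\mathcal V_\ell$. So the $u_\ell$ are independent, with zero mean and energy $n\kappa N_\ell$.

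The argument of $\widetilde Q_{\ell+1}$ is $x-\alpha_\ell r_\ell$. Hence
$$r_1=u_1,\qquad r_{\ell+1}=u_{\ell+1}+\alpha_\ell r_\ell,\qquad x^\ell=u_{\ell+1}-(1-\alpha_\ell)r_\ell .$$
All these vectors have zero mean, and
$$\gamma_1=\kappa,\qquad
\gamma_{\ell+1}=\kappa+\frac{\alpha_\ell^2\gamma_\ell}{\rho^2},\qquad
\eta_\ell=\kappa+\frac{(1-\alpha_\ell)^2\gamma_\ell}{\rho^2}. \tag{15}$$
Because the targets satisfy (9), there is an $\alpha_\ell\in[0,1]$ with
$$\frac{\alpha_\ell^2\gamma_\ell^*}{\rho^2}\le\gamma_{\ell+1}^*-1,\qquad
\frac{(1-\alpha_\ell)^2\gamma_\ell^*}{\rho^2}\le\eta_\ell^*-1 .$$
Induction in (15) gives $\gamma_\ell\le\kappa\gamma_\ell^*$ and $\eta_\ell\le\kappa\eta_\ell^*$.

**Part (c).** Fix $\Omega$. The proof of (a) shows that, given $W$, the layer $X^\ell$ is uniform on $\rho^n$ distinct points. With exact digits these points exhaust its alphabet, whatever the value of $W$. So $X^\ell$ is independent of $W$, and hence of $r_\ell$. Therefore
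$$\operatorname{Var}(r_{\ell+1}\mid\Omega)=\operatorname{Var}(X^\ell\mid\Omega)+\operatorname{Var}(r_\ell\mid\Omega)\ge nN_{\ell+1}+\operatorname{Var}(r_\ell\mid\Omega).$$
Iterating from $\operatorname{Var}(r_1\mid\Omega)\ge nN_1$ and averaging over $\Omega$ proves (10).

When $\alpha_\ell=1$, the layer $x^\ell=u_{\ell+1}$ lies in $\mathcal V_{\ell+1}$ and in a coset of $\Lambda_\ell$ fixed by the dithers. This intersection has $\rho^n$ points, so the digits are exact. The stated values follow from (15). ∎
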